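# The Model Capacity That Cost-Agnostic Losses Need to Match Cost-Sensitive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A practitioner can build the costs of a decision task into the training loss, or can train with cross entropy and tune a threshold afterwards. The second approach is known to fail for linear models and to succeed for unrestricted ones. We determine how much capacity it needs. Suppose that the optimal decision boundary is linear in $\mathbb R^d$, and that we may enlarge the linear models in any way before seeing the distribution or the costs. We prove that cost-agnostic training with a threshold search can be brought within $\varepsilon$ of the optimal cost with fat-shattering dimension $\Theta\big(\frac d\varepsilon\log\frac1\varepsilon\big)$, and no less. In particular, no class of finite capacity closes the gap. The upper bound holds for every VC class of classifiers and every distribution. We then show that this law is specific to binary outcomes. With three outcomes and thresholds near their nominal values, the Brier score needs capacity $\widetilde\Omega(d\,\varepsilon^{-4/3})$.

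## 1 Introduction

Training with a cost-agnostic loss has an obvious appeal: one model serves every decision-maker, each of whom picks their own threshold. Finocchiaro, Shah and Tambe (2025) showed that this can be strictly worse than training with a cost-sensitive loss. In their example the optimal decision boundary is linear, but the best linear probability model has contours of the wrong slope, which no threshold can repair. Under the same assumptions, an embedding of the cost matrix, such as the weighted hinge, recovers the boundary with a linear model.

The natural reply is to use a larger model. In their experiments the gap shrinks when a neural network replaces the linear model. But does it ever disappear, and how much capacity does a given accuracy cost? A counterexample for one class cannot answer this, because a better-designed class might avoid it.

We answer both questions for binary outcomes, over all model classes that contain the linear ones. In Section 4 we show that a gap of at most $\varepsilon$ requires capacity $\Omega(\frac d\varepsilon\log\frac1\varepsilon)$. This holds for a broad family of losses, with only two decision-makers, and with an unrestricted threshold search. In Section 5 we construct a class that attains this bound, including the logarithm. Equivalently, the best class of capacity $D$ has worst-case gap $\Theta(\frac dD\log\frac Dd)$. Cost-sensitive training has no gap at capacity $d$.

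In Section 6 we show that a third outcome raises the exponent of $1/\varepsilon$ from $1$ to at least $4/3$. The reason is geometric. Predictions now lie in a plane, where a short sequence of decision problems can force a model to slide its predictions along a decision boundary.

## 2 Motivating example

A larger model need not spend its extra capacity on the points that affect the decision.

**Example 1.** Let the features lie on a circle. Let $\mathcal H_K$ contain the predictors that take one default value everywhere except at $K$ points. Write $p(x)=\Pr[Y=1\mid X=x]$ and $m=1/(4K)$. The distribution has $K$ atoms of mass $m$ with $p=\frac12$, and one atom $x_*$ of mass $m/8$ with $p=0$. The remaining mass $M\ge\frac12$ is spread over a separate arc with $p=1$. A false positive costs $\frac14$ and a false negative costs $\frac34$. The optimal rule rejects only $x_*$, so its boundary is a line.

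Leaving only $x_*$ at the default value can be done with excess squared error $m/8$. Leaving any other atom there costs at least $\frac14\cdot\frac{Mm}{M+m}\ge m/6$. The minimizer therefore spends all $K$ exceptions on points where the decision is not in doubt. No threshold separates $x_*$ from the arc, and the excess cost is at least $1/(128K)$.

Our lower bound shows that every class can be trapped in this way. Whenever a class handles one more decision problem correctly, we change the distribution so that the loss rewards remembering the answer. We repeat this about $1/\varepsilon$ times.

## 3 Background and Related Work

### 3.1 Decision and surrogate losses

Until Section 6, outcomes lie in $\{0,1\}$. The target loss $\ell^\alpha$ charges $\alpha\in(0,1)$ for a false positive and $1-\alpha$ for a false negative. Thus
$$\ell^\alpha(r,y)=(1-\alpha)y+r(\alpha-y).\tag{1}$$
A model class $\mathcal H$ is a set of measurable functions $h:\mathcal X\to[0,1]$. On $\mathcal X=\mathbb R^d$, with $\sigma$ the logistic function, put
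$$\mathcal H_{\rm lin}=\{x\mapsto\sigma(\beta^\top x)\},\qquad \mathcal C_{\rm lin}=\{x\mapsto\mathbf 1[\beta^\top x>0]\}.$$

For a surrogate $L$, write $L_y(u)=L(u,y)\in[0,\infty]$, with $0\cdot\infty=0$. We call $L$ *monotone* if:

- $L_0$ is nondecreasing, $L_1$ is nonincreasing, and both are finite on $(0,1)$;
- $L_0(u)\to0$ as $u\to0$, and $L_1(u)\to0$ as $u\to1$;
- $L_0(1/3)>0$ and $L_1(2/3)>0$.

Cross entropy, the Brier score $\frac12(u-y)^2$ and their weighted analogs are monotone.

### 3.2 Approximate consistency and capacity

Given a distribution $P$ and a class $\mathcal C$ of classifiers, the regret of $h$ after a threshold search is
$$\mathrm{Reg}(h)=\inf_\tau\mathbb E\,\ell^\alpha(\mathbf 1[h(X)>\tau],Y)-\inf_{c\in\mathcal C}\mathbb E\,\ell^\alpha(c(X),Y).$$

**Definition 2.** The pair $(L,\mathcal H)$ is *$\varepsilon$-consistent* at $(P,\alpha)$ if $\limsup_n\mathrm{Reg}(h_n)\le\varepsilon$ for every sequence $h_n\in\mathcal H$ whose expected surrogate loss tends to the infimum over $\mathcal H$. It is *locally* $\varepsilon$-consistent if this holds with the search restricted to $|\tau-\alpha|\le\varepsilon$.

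For $\varepsilon>0$, it follows that every $h$ close enough to minimizing the surrogate has regret at most $2\varepsilon$. Unless we say otherwise, $\mathcal C=\mathcal C_{\rm lin}$. We call $(P,\alpha)$ *linear* if some member of $\mathcal C_{\rm lin}$ is Bayes optimal for $\ell^\alpha$. This is the minimizability assumption of Finocchiaro et al. (2025) for linear models.

**Definition 3** (Kearns and Schapire, 1994). A set $S$ is *$\gamma$-shattered* by $\mathcal H$ if there are levels $t(x)$ such that, for every $\pi:S\to\{\pm1\}$, some $h\in\mathcal H$ has $\pi(x)(h(x)-t(x))\ge\gamma$ on $S$. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal H)$.

This dimension characterizes uniform convergence for real-valued classes (Alon et al., 1997). It is at most the pseudo-dimension, which equals $d$ for $\mathcal H_{\rm lin}$.

### 3.3 Omniprediction and loss minimization

The $\mathcal H$-consistency literature usually fixes a model class and asks which surrogates work (Long and Servedio, 2013; Awasthi et al., 2022). We fix the surrogate and optimize over classes.

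Omnipredictors (Gopalan et al., 2022) serve many decision-makers at once. They can be learned from nearly optimal numbers of samples (Okoroafor et al., 2025; Noarov and Roth, 2026), for instance by combining $O(1/\varepsilon)$ cost-sensitive classifiers (Gibbs and Tibshirani, 2025). These methods do not minimize one loss over one class. A class may contain an omnipredictor without its loss minimizer being one.

The closest result is due to Błasiok et al. (2024). For each distribution, they show that loss-minimizing neural networks are multicalibrated at all but a few "unlucky" sizes, and that a size penalty removes the exceptions. Their lower bound concerns juntas. Ours applies to arbitrary classes, and our upper bound uses a single class with no penalty. Hu et al. (2025) and Bateni et al. (2026) bound the number of linear scores needed to omnipredict matching losses against norm-bounded linear predictors, which is a different benchmark.

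Our construction borrows three ideas. Its layers are boosting updates in the style of Hébert-Johnson et al. (2018). We compare a minimizer with its image under a nonexpansive map, as Bateni et al. (2026) do. The sampling in its analysis builds on Maurey's method (Pisier, 1981).

### 3.4 Stating the main result

**Theorem 4.** Let $L$ be cross entropy or the Brier score, and fix $\gamma\in(0,\frac16]$. Let $d\ge7$, and let $\varepsilon>0$ be below a small absolute constant. Among all $\mathcal H\supseteq\mathcal H_{\rm lin}$ such that $(L,\mathcal H)$ is $\varepsilon$-consistent at every linear $(P,\alpha)$,
$$\min_{\mathcal H}\ \mathrm{fat}_\gamma(\mathcal H)=\Theta\Big(\frac d\varepsilon\log\frac1\varepsilon\Big),$$
with constants depending only on $\gamma$.

The two directions are Theorems 6 and 8.

## 4 No Class of Finite Capacity Closes the Gap

We use the following result of Csikós, Kupavskii and Mustafa (2018, Theorem 1): for $d'\ge4$ and $T\ge2$, unions of $T$ halfspaces shatter a set of $\Omega(d'T\log T)$ points in $\mathbb R^{d'}$. We also need a standard counting fact, proved in the appendix.

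**Lemma 5.** Let $|S|=n$ and $t\in\mathbb R$. Suppose that for every $\pi:S\to\{\pm1\}$, some $h\in\mathcal H$ has $\pi(x)(h(x)-t)\ge\gamma$ on all but $n/100$ points of $S$. Then $\mathrm{fat}_\gamma(\mathcal H)\ge n/4$.

**Theorem 6.** For every monotone $L$ there are costs $\alpha_1,\alpha_2$ and constants $c_0,\varepsilon_0>0$ with the following property. Let $d\ge7$, $0<\varepsilon\le\varepsilon_0$ and $\mathcal H\supseteq\mathcal H_{\rm lin}$. Suppose $(L,\mathcal H)$ is $\varepsilon$-consistent at every linear $(P,\alpha)$ with $P$ finitely supported and $\alpha\in\{\alpha_1,\alpha_2\}$. Then
$$\mathrm{fat}_{1/6}(\mathcal H)\ge c_0\,\frac d\varepsilon\log\frac1\varepsilon .$$

The first cost forces the model to lower its predictions on a new set of points. The second prevents it from overshooting, which an unbounded loss would later punish. Two heavy anchor points constrain the threshold search.

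*Proof.* **Constants.** Put $\delta=1/200$ and $v_0=\frac{\delta}{15}\min\{L_0(\frac13),L_1(\frac23)\}$. Choose $u_1,\kappa,u_0,\lambda\in(0,1)$, in this order, so that each of the four terms below is at most $v_0/4$:
$$L_1(u_1)+\kappa L_0(u_1)+(1+8/\kappa)L_0(u_0)+3\lambda L_1(u_0)\le v_0.\tag{2}$$
Let $\lambda_1=\lambda$, $\lambda_2=\kappa\lambda/4$ and $\alpha_i=\lambda_i/(1+\lambda_i)$. Let $K=224/(\kappa^2\lambda)$ and $T=\lfloor\delta/(2K\varepsilon)\rfloor$, with $\varepsilon_0$ small enough that $T\ge2$.

**Points.** Take $n=\Omega(dT\log T)$ points of $\mathbb R^{d-3}$ shattered by unions of $T$ halfspaces. Append the coordinates $(1,0,0)$ to obtain $S\subset\mathbb R^d$. The anchors are $a_0=e_{d-1}$ and $a_1=e_d$. A linear function can realize any affine function on $S$ while taking arbitrary values at the anchors.

Fix $\pi:S\to\{\pm1\}$. Write $\{\pi=-1\}=A_1\cup\dots\cup A_T$, where each $A_j\subseteq S$ is cut out by a halfspace. Put $B_j=A_j\setminus\bigcup_{i<j}A_i$.

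**Weights.** We describe a distribution by unnormalized weights $(w_0(x),w_1(x))$ on the two labels. Each point has one of these states.

| State | $(w_0,w_1)$ |
|---|---|
| positive, meaning $\pi=+1$ | $(0,1)$ |
| waiting | $(\kappa,\kappa)$ |
| stage 1 | $(\kappa,\kappa\lambda/2)$ |
| stage 2 | $(1,\kappa\lambda/2)$ |
| stored | $(1,\lambda)$ |
| discarded | $(0,0)$ |
| anchor $a_1$ | $(n,2\lambda n)$ |
| anchor $a_0$ | $(8n/\kappa,\lambda n)$ |

Let $R(h)=\sum_x[w_0(x)L_0(h(x))+w_1(x)L_1(h(x))]$ and $V=\inf_{\mathcal H}R$, both for the current weights. Initially every point with $\pi=-1$ is waiting. Some linear model equals $u_1$ on $S$ and $u_0$ on both anchors, so (2) gives $V\le v_0n$.

For cost $\alpha_i$, the optimal decision at $x$ follows the sign of $w_1(x)-\lambda_iw_0(x)$. Call the absolute value of this quantity the *margin* of $x$. A wrong decision costs $1-\alpha_i\ge\frac12$ times the margin, and the total weight never exceeds $14n/\kappa$.

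Hence, whenever the current pair is linear, every $h$ close enough to minimizing $R$ has a threshold at which the misclassified points have total margin at most $56\varepsilon n/\kappa$. At that threshold:

$(*)$ no point of margin $\lambda n$ is misclassified, and at most $K\varepsilon n$ points of margin at least $\kappa\lambda/4$ are misclassified.

Below, a *good* $h$ is one that has such a threshold $\tau$ and satisfies $R(h)\le V+v_0n/(2T)$. For $j=1,\dots,T$ we perform two steps.

**Step 1.** Move $B_j$ from waiting to stage 1. Weights only decrease, so $V$ does not increase. Under $\alpha_1$, the optimal decision is $0$ on $B_j$ and at $a_0$. Stored points are tied, and all other points of positive weight have optimal decision $1$. Every point of $A_j\setminus B_j$ is stored or discarded. So the linear classifier that rejects exactly $A_j\cup\{a_0\}$ is Bayes optimal.

Take a good $h$. The anchor $a_1$ has margin $\lambda n$, and points of $B_j$ have margin $\kappa\lambda/2$. By $(*)$, all but $K\varepsilon n$ points $x\in B_j$ satisfy $h(x)\le\tau<h(a_1)$. For these points,
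$$L_0(h(x))\le L_0(h(a_1))\le R(h)/n.$$
Move them to stage 2 and discard the rest of $B_j$. This multiplies $R(h)$ by at most $1+|B_j|/n$.

**Step 2.** Under $\alpha_2$, the linear classifier that rejects only $a_0$ is Bayes optimal. The anchor $a_0$ has margin $\lambda n$, and stage-2 points have margin $\kappa\lambda/4$. Take a good $h$ for the new weights. By $(*)$, all but $K\varepsilon n$ stage-2 points satisfy $h(x)>\tau\ge h(a_0)$. For these points,
$$\lambda L_1(h(x))\le\lambda L_1(h(a_0))\le R(h)/n.$$
Store them and discard the other stage-2 points. Again $R(h)$ is multiplied by at most $1+|B_j|/n$.

**Conclusion.** Each of the $2T$ steps replaces $V$ by at most $(1+|B_j|/n)(V+v_0n/(2T))$. The sets $B_j$ are disjoint, so at the end $V\le2e^2v_0n<15v_0n$. At most $2TK\varepsilon n\le\delta n$ points have been discarded.

Choose $h$ with $R(h)\le15v_0n$. By the choice of $v_0$, at most $\delta n$ points are either positive with $h<\frac23$ or stored with $h>\frac13$. Hence $\pi(x)(h(x)-\frac12)\ge\frac16$ on all but $n/100$ points of $S$. Since $\pi$ was arbitrary, Lemma 5 gives $\mathrm{fat}_{1/6}(\mathcal H)\ge n/4$. $\square$

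**Corollary 7.** Let $L$ be monotone and $d\ge7$. If $\mathcal H\supseteq\mathcal H_{\rm lin}$ has $\mathrm{fat}_{1/6}(\mathcal H)<\infty$, then $(L,\mathcal H)$ fails to be $0$-consistent at some linear pair. If $\mathcal H\supseteq\mathcal H_{\rm lin}$ is a ReLU architecture with $W$ weights, $\Lambda$ layers and a logistic output, its worst-case gap over linear pairs is $\Omega(d/(W\Lambda\log W))$.

*Proof.* Apply Theorem 6. Such networks have pseudo-dimension $O(W\Lambda\log W)$ (Bartlett et al., 2019). $\square$

## 5 Contractive Layers Attain the Optimal Capacity

The upper bound needs neither linearity nor any assumption on the distribution.

**Theorem 8.** Let $L$ be cross entropy or the Brier score, and let $\varepsilon\in(0,1)$. Let $\mathcal C$ have VC dimension at most $d\ge1$, and let $\mathcal H_0$ have pseudo-dimension at most $d$, both nonempty. There is a class $\mathcal H\supseteq\mathcal H_0$ such that $(L,\mathcal H)$ is locally $\varepsilon$-consistent with respect to $\mathcal C$ at every $(P,\alpha)$, and for all $\gamma\in(0,\frac12]$,
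$$\mathrm{fat}_\gamma(\mathcal H)=O\Big(\frac{d}{\varepsilon\gamma^2}\,\log\frac1\gamma\,\log\frac1{\varepsilon\gamma}\Big).$$

After rescaling, we may assume that $1/\varepsilon\ge4$ is an integer and prove local $7\varepsilon$-consistency. Put $\eta=\varepsilon/4$, $\rho=\eta\varepsilon$ and $G=\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}$. For $\alpha\in G$ define
$$\begin{array}{lll}
m_{\alpha,1}(u)=\alpha(1-u), & m_{\alpha,0}(u)=(1-\alpha)u & \text{for cross entropy},\\
m_{\alpha,1}(u)=1+\alpha-u, & m_{\alpha,0}(u)=1+u-\alpha & \text{for the Brier score}.
\end{array}$$
Let $w_\alpha=\varepsilon\,m_{\alpha,1}(\alpha)=\varepsilon\,m_{\alpha,0}(\alpha)$. Let $s_\alpha(u)=\Pr[u>\tau]$ for $\tau$ uniform on $[\alpha-w_\alpha,\alpha+w_\alpha]\subseteq[0,1]$. For $r\in\{0,1\}$, set
$$b_{\alpha,r}(u)=(r-s_\alpha(u))\,m_{\alpha,r}(u),\qquad \Phi_{\alpha,r}(u)=(1-\rho)\big(u+\eta\, b_{\alpha,r}(u)\big)+\rho/2 .$$

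A *layer* $(\alpha,c)\in G\times\mathcal C$ sends $h$ to the predictor $x\mapsto\Phi_{\alpha,c(x)}(h(x))$. It moves the prediction toward $c(x)$ where thresholding near $\alpha$ disagrees with $c$, and then shrinks it slightly toward $\frac12$. Let $\mathcal H$ consist of all predictors obtained from $\mathcal H_0$ by applying at most $N=\lceil\frac2\rho\log\frac2\rho\rceil$ layers.

**Lemma 9.** Write $b=b_{\alpha,r}$ and $\Phi=\Phi_{\alpha,r}$. For all $u,v\in[0,1]$ and $y\in\{0,1\}$:

1. $b$ is continuous and nonincreasing, $|b|\le2$, and $b(0)\ge0\ge b(1)$. The map $\Phi$ is $(1-\rho)$-Lipschitz from $[0,1]$ into $[\rho/2,1-\rho/2]$.
2. $(b(v)-b(u))(v-u)\le-\frac12|b(u)|(v-u)^2$.
3. $L(\Phi(u),y)\le L(u,y)-\eta\,(y-\alpha)(r-s_\alpha(u))+4\rho$.

The proof is a calculation, given in the appendix. Part 3 will give consistency. Part 2 controls capacity: a layer contracts errors at a point in proportion to how far it moves that point. Although there are more than $\varepsilon^{-2}$ layers, this lets us approximate the output using only about $1/\varepsilon$ of them.

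**Lemma 10.** For $\gamma\in(0,\frac12]$ and any $n\ge d$ points, $\mathcal H$ has a $7\gamma$-cover in the empirical $L_2$ norm of log-size
$$O\Big(\frac{d\log(1/\gamma)}{\varepsilon\gamma^2}\,\log\frac{en}{d\varepsilon\gamma}\Big).$$

*Proof.* Put $\Gamma=\gamma^2$, $N'=\lceil\rho^{-1}\log(1/\Gamma)\rceil$ and $J=3\eta N'/\Gamma$. Then $J=O(\log(1/\gamma)/(\varepsilon\gamma^2))$.

Let $h\in\mathcal H$ be built from $h_0$ with $t$ layers. We simulate only the last $\min\{t,N'\}$ layers, starting from $h_0$ rounded down to a multiple of $\gamma$. The initial error is at most $\gamma$ if $t\le N'$, and at most $1$ otherwise.

If $\Gamma\le\eta$, apply these layers exactly. There are at most $N'\le J$ of them, and by Lemma 9(1) the final error is at most $\gamma$.

If $\Gamma>\eta$, *select* each layer independently with probability $\eta/\Gamma$, using the same selection at all points. Fix a point and a layer, and let $b$ be the drift of that layer at that point. Let $u$ be the true value before the layer and $v$ the simulated value. If the layer is not selected, put $\hat v=v$. If it is selected, let $\hat v\in[0,1]$ solve
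$$\hat v=v+\Gamma b(\hat v).$$
The solution exists and is unique by Lemma 9(1). In both cases the next simulated value is $(1-\rho)\hat v+\rho/2$.

Write $\delta=v-u$, $\hat\delta=\hat v-u$ and $b_u=b(u)$. Note that $b_u$ is not random. For a selected layer, $\delta=\hat\delta-\Gamma b(\hat v)$, so Lemma 9(2) gives
$$\hat\delta^2\le\delta^2+2\Gamma\hat\delta\, b(\hat v)\le\delta^2+2\Gamma b_u\hat\delta-\Gamma|b_u|\hat\delta^2\le\delta^2+2\Gamma b_u\delta-\Gamma|b_u|\delta^2+8\Gamma^2|b_u|.$$
The last step uses $|\hat\delta-\delta|\le2\Gamma$ and $|\delta|,|\hat\delta|\le1$. Averaging over the selection of this layer,
$$\mathbb E\,\hat\delta^2\le\delta^2+2\eta b_u\delta-\eta|b_u|\delta^2+8\eta\Gamma|b_u|,\qquad|\mathbb E\,\hat\delta-\delta|\le2\eta.$$
The next error is $\delta_+=(1-\rho)(\hat\delta-\eta b_u)$. When we expand its square, the terms $2\eta b_u\delta$ cancel. Using $\eta\le\Gamma$ and $|b_u|\le2$, we obtain
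$$\mathbb E\,\delta_+^2\le(1-\rho)\Big[(1-\eta|b_u|)\,\delta^2+\eta|b_u|\cdot14\Gamma\Big].$$

So the amount by which the mean squared error exceeds $14\Gamma$ shrinks by a factor of at least $1-\rho$ in each layer. The final mean squared error at every point is therefore at most $15\Gamma$. By Markov's inequality, some selection has at most $J$ layers and empirical squared error at most $45\Gamma<(7\gamma)^2$.

It remains to count the approximants on the $n$ points. Each is determined by the number of simulated layers, the rounded $h_0$, and at most $J$ triples. A triple consists of a position, a cost in $G$, and the restriction of a classifier in $\mathcal C$. By Sauer's lemma, the number of approximants is at most
$$(N'+1)\Big(\frac{2en}{\gamma d}\Big)^d\Big(1+\frac{N'}\varepsilon\Big(\frac{en}d\Big)^d\Big)^{J}.$$
Taking logarithms proves the lemma. $\square$

*Proof of Theorem 8.* **Consistency.** The infimum of the expected loss over $\mathcal H$ is finite by Lemma 9(1). Let $h\in\mathcal H$ be within $\rho$ of it, and apply any layer $(\alpha',c)$ to $h$.

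If the result has $N+1$ layers, delete the first. This changes each prediction by at most $(1-\rho)^N\le(\rho/2)^2$. Both predictions lie in $[\rho/2,1-\rho/2]$, where $L$ is $(2/\rho)$-Lipschitz, so the loss changes by at most $\rho/2$.

In either case, Lemma 9(3) gives $h'\in\mathcal H$ with
$$\mathbb E\,L(h'(X),Y)\le\mathbb E\,L(h(X),Y)-\eta\,\mathbb E\big[(Y-\alpha')(c(X)-s_{\alpha'}(h(X)))\big]+5\rho.$$
Since $h$ is within $\rho$ of optimal, the last expectation is at most $6\rho/\eta=6\varepsilon$.

Given any $\alpha\in(0,1)$, choose $\alpha'\in G$ within $\varepsilon$ of it. Then for every $c\in\mathcal C$,
$$\mathbb E\big[(Y-\alpha)(c(X)-s_{\alpha'}(h(X)))\big]\le7\varepsilon.$$
By (1), the left side is the excess cost over $c$ of thresholding $h$ at a uniformly random $\tau\in[\alpha'-w_{\alpha'},\alpha'+w_{\alpha'}]$. These thresholds lie within $2\varepsilon$ of $\alpha$, and the best of them does at least as well as their average.

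**Capacity.** Suppose $n\ge d$ points are $\gamma$-shattered. By the Gilbert–Varshamov bound, there are $e^{n/8}$ labelings at pairwise Hamming distance at least $n/4$. The corresponding hypotheses are at pairwise empirical $L_2$ distance at least $\gamma$. Applying Lemma 10 at scale $\gamma/15$ gives
$$\frac nd=O\Big(\frac{\log(1/\gamma)}{\varepsilon\gamma^2}\,\log\frac{en}{d\varepsilon\gamma}\Big).$$
Solving for $n/d$ gives the stated bound. $\square$

## 6 Three Outcomes Need Polynomially More Capacity

Now let $Y\in\{1,2,3\}$, let hypotheses take values in the probability simplex, and let $L(u,y)=\frac12\|u-e_y\|^2$. We keep two actions. For a cost matrix $\ell\in[0,1]^{2\times3}$, put
$$\varphi_\ell(u)=\sum_yu_y\big(\ell(0,y)-\ell(1,y)\big).$$
The decision-maker uses $\mathbf 1[\varphi_\ell(h(x))>\tau]$ with the best $|\tau|\le\varepsilon$. For two outcomes $\varphi_{\ell^\alpha}(u)=u-\alpha$, so this extends local $\varepsilon$-consistency. As before, $(P,\ell)$ is linear if a member of $\mathcal C_{\rm lin}$ is Bayes optimal.

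**Theorem 11.** There are absolute constants $c_1,C_1,\varepsilon_1>0$ such that the following holds for $0<\varepsilon\le\varepsilon_1$ and $d\ge C_1\log(1/\varepsilon)$. Let $\mathcal H$ be any class such that $(L,\mathcal H)$ is locally $\varepsilon$-consistent at every linear $(P,\ell)$ with finite support. Then its predicted probabilities for the first outcome satisfy
$$\mathrm{fat}_{1/25}\big(\{x\mapsto h(x)_1:h\in\mathcal H\}\big)\ge\frac{c_1\,d\,\varepsilon^{-4/3}}{\log^7(1/\varepsilon)}.$$

By Theorem 8, capacity $O(\frac d\varepsilon\log\frac1\varepsilon)$ suffices for the same guarantee with two outcomes.

### 6.1 Sweeping the predictions

Identify the plane of the simplex isometrically with $\mathbb R^2$, with the center at the origin and first coordinate $\sqrt{3/2}\,(u_1-\frac13)$. The simplex contains the disk of radius $0.4$ and lies in the unit disk. For a unit vector $v$ and $|\theta|\le1$, the function $u\mapsto\frac12(\langle v,u\rangle-\theta)$ takes values in $[-1,1]$ on the simplex. It therefore equals $\varphi_\ell$ for some cost matrix.

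Fix $\mathcal H$ as in Theorem 11 and a finite set $S\subset\mathbb R^d$ whose points have last coordinate $1$. Expectations are over uniform $x\in S$. For a map $z$ from $S$ to the disk of radius $0.4$, put
$$V(z)=\inf_{h\in\mathcal H}\mathbb E\|h(x)-z(x)\|^2 .$$
When $z(x)$ is the conditional label distribution, this is the Brier minimization problem.

Call $(M,v)$ a *front* of $z$ if $\langle v,z(x)\rangle$ equals a constant $\theta$ on $M\subseteq S$, and for every $\theta'<\theta$ the set $\{x\in S:\langle v,z(x)\rangle>\theta'\}$ is cut out by a member of $\mathcal C_{\rm lin}$. The set $S$ itself is cut out by the last coordinate. Let $\varepsilon^*=7\varepsilon+4\varepsilon\log_2(2/\varepsilon)$.

**Lemma 12.** If $(M,v)$ is a front of $z$, then every $h$ close enough to attaining $V(z)$ satisfies
$$\mathbb E\big[\mathbf 1_M\,(\theta-\langle v,h\rangle)_+\big]\le\varepsilon^*.$$
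Consequently, let $z_t$, $t\in[0,t_1]$, be a piecewise smooth path. Suppose that at each time the only moving points belong to a front $(M_t,v_t)$, and that they move in direction $v_t$ with speed at most $1$. Then $V(z_{t_1})\le V(z_0)+2\varepsilon^*t_1$.

*Proof.* Write $D=\mathbf 1_M(\theta-\langle v,h\rangle)_+\le2$. For each $\xi=2^j\varepsilon\le2$ with $j\ge0$, we claim that
$$\Pr[D\ge\xi+2\varepsilon]\le4\varepsilon/\xi.$$
If $\theta-\xi<-1$, the event is empty. Otherwise consider the task with $\varphi_\ell(u)=\frac12(\langle v,u\rangle-\theta+\xi)$, which is linear by the definition of a front. A point with $D\ge\xi+2\varepsilon$ has $\varphi_\ell(h)\le-\varepsilon$, so it receives action $0$ at every permitted threshold. Its excess cost is then $\xi/2$. The regret is at most $2\varepsilon$, which proves the claim.

Only finitely many tasks are involved, so the claim holds for all $\xi$ at once when $h$ is close enough to optimal. Integrating the tail bound gives $\mathbb E D\le3\varepsilon+4\varepsilon(1+\log_2(2/\varepsilon))=\varepsilon^*$.

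For the second statement, take such an $h$ for $z_t$. As $\Delta\downarrow0$, uniformly in $h$,
$$\mathbb E\|h-z_{t+\Delta}\|^2=\mathbb E\|h-z_t\|^2+2\Delta\,\mathbb E\langle z_t-h,\dot z_t\rangle+o(\Delta)\le\mathbb E\|h-z_t\|^2+2\Delta\varepsilon^*+o(\Delta).$$
Letting $h$ approach the infimum shows that the upper right derivative of the continuous function $t\mapsto V(z_t)$ is at most $2\varepsilon^*$. $\square$

Applying the first statement to $z\equiv0$, with $M=S$ and the four coordinate directions, gives $V(0)\le4\varepsilon^*$.

The paths in Lemma 12 are sweeping processes in the sense of Moreau (1977): points move only when a boundary pushes them along its normal. As in parallel parking, normal motions of size $\sqrt a$ can produce a sideways displacement of size $a$.

**Lemma 13.** Let $z(x)=(\xi(x),0)$ with $|\xi(x)|<\frac14$. Let $c\in\mathcal C_{\rm lin}$ and $0<a\le\frac1{40}$. For either sign, $z'(x)=(\xi(x)\pm a\,c(x),0)$ satisfies
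$$V(z')\le V(z)+16\,\varepsilon^*\sqrt a.$$

*Proof.* By reflection it suffices to treat the minus sign. Let $\omega=\sqrt{a+a^2}$, $O_1=(-\frac14,\omega)$, $O_2=(\frac14,0)$ and $\phi=\arctan(2\omega)$. Then $\|O_1-O_2\|=\frac12+a$. We move only the points of $M=\{c=1\}$, in three phases.

1. Raise them at unit speed to height $\omega$. With $v=(0,1)$, every superlevel set in the definition of a front is $M$ or $S$.
2. Rotate them about $O_1$ along $O_1+(\xi+\frac14)(\cos t,-\sin t)$, for $t$ from $0$ to $\phi$. They now lie on the segment $O_1O_2$.
3. Rotate them about $O_2$ along $O_2+(\frac14+a-\xi)(-\cos t,\sin t)$, for $t$ from $\phi$ down to $0$.

In phases 2 and 3, the points move with speed less than $1$ in direction $v=(-\sin t,-\cos t)$, which is normal to the line containing them. A stationary point $(\xi,0)$ lies on the side toward which this line moves. Indeed, in the two phases respectively,
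$$\langle v,(\xi,0)-O_1\rangle=\omega\cos t-(\xi+\tfrac14)\sin t\ge0,\qquad\langle v,(\xi,0)-O_2\rangle=(\tfrac14-\xi)\sin t\ge0.$$
So every superlevel set in the definition is $S$, and $(M,v)$ is a front.

All points stay in $[-\frac14-a,\frac14]\times[0,\omega]$, which lies in the disk of radius $0.4$. The points of $M$ end at $(\xi-a,0)$. The total time is $\omega+2\phi\le5\omega\le8\sqrt a$, and Lemma 12 applies. $\square$

### 6.2 From sideways motion to shattering

Lemma 13 lets us add up $T$ classifiers with weights near $T^{-1/2}$, while increasing $V$ by only about $\varepsilon T^{3/4}$. The next lemma, proved in the appendix, shows that such sums can approximate arbitrary labelings.

**Lemma 14.** Let $k\ge3$ be odd, $U=\{u\in\{\pm1\}^k:u_1=1\}$ and $n_0=2^{k-1}$. Put $K=k^2\sqrt{n_0}$, $T=\lceil32K^2\ln(4n_0)\rceil$ and $a=K/(10T)$. For every $\pi:U\to\{\pm1\}$ there are $\beta_1,\dots,\beta_T\in\{\pm1\}^k$ such that
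$$\Big|a\sum_{i\le t}\operatorname{sign}(\beta_i^\top u)-\frac{t\,\pi(u)}{10T}\Big|\le\frac1{40}\qquad\text{for all }u\in U\text{ and }t\le T.$$

*Proof of Theorem 11.* Let $k$ be the largest odd integer with $2^{k-1}\le c_2\,\varepsilon^{-4/3}/\log^6(1/\varepsilon)$, where $c_2$ is a small constant. Then $k=O(\log(1/\varepsilon))$. Form $\lfloor(d-1)/k\rfloor$ disjoint blocks of $k$ coordinates, not using the last coordinate. Let $S$ contain the points that equal some $u\in U$ on one block, have last coordinate $1$, and vanish elsewhere. Then
$$|S|=\Omega\big(d\,\varepsilon^{-4/3}/\log^7(1/\varepsilon)\big).$$

Fix $\pi:S\to\{\pm1\}$ and apply Lemma 14 in each block. Concatenating the weight vectors gives classifiers $c^{(1)},\dots,c^{(T)}\in\mathcal C_{\rm lin}$. Because $k$ is odd, their complements on $S$ are also in $\mathcal C_{\rm lin}$.

Start from $z\equiv0$. For each $t$, apply Lemma 13 twice, first to add $a\,c^{(t)}$ and then to subtract $a(1-c^{(t)})$. We have $a\le\frac1{40}$, and the first coordinates stay within $\frac1{10}+\frac1{40}+a<\frac14$ of zero, so every application is valid.

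The final map $z$ is within $\frac1{40}$ of $(\pi/10,0)$ at every point, and
$$V(z)\le4\varepsilon^*+32\,\varepsilon^*T\sqrt a=O\big(\varepsilon^*\sqrt{KT}\big)=O\big(\varepsilon\log(1/\varepsilon)\,k^{7/2}\,n_0^{3/4}\big)=O(c_2^{3/4}).$$
Choose $c_2$ so that $V(z)<1/160000$. By Markov's inequality, some $h\in\mathcal H$ is within $\frac1{40}$ of $z$ on all but $|S|/100$ points. On those points,
$$\pi(x)\big(h(x)_1-\tfrac13\big)\ge\sqrt{2/3}\cdot\tfrac1{20}>\tfrac1{25}.$$
Lemma 5 completes the proof. $\square$

## 7 Conclusion and Discussion

For binary outcomes, leaving the costs out of the training loss raises the capacity needed in the worst case by a factor $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$. The failure found by Finocchiaro et al. (2025) thus persists for every enlargement of the linear models with finite capacity. In exchange for this factor, one model serves all costs at once.

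Our results concern population minimizers and make no claim about the difficulty of finding them. The lower bounds use finitely supported distributions that depend on the model class.

**Future work.** For three outcomes we have no matching upper bound, and our lower bound assumes a local threshold search. We conjecture that $4/3$ is the correct exponent for the Brier score. Even for two outcomes, our law is tight for fat-shattering dimension but not for parameter count, since the class in Section 5 uses $\widetilde O(\varepsilon^{-2})$ classifiers. We do not know whether a class of pseudo-dimension $\widetilde O(d/\varepsilon)$ suffices.

## Appendix: Deferred Proofs

**Proof of Lemma 5.** Let $H_2$ denote binary entropy. There are at most $2^{nH_2(0.01)}\le2^{0.1n}$ possible exceptional sets. So one set $E$, with $|E|\le n/100$, serves at least $2^{0.9n}$ labelings. These have at least $2^{0.89n}$ distinct restrictions to $S\setminus E$, and each restriction is realized with margin $\gamma$. Since $H_2(1/4)<0.82$, Sauer's lemma shows that the restrictions shatter a set of at least $n/4$ points. $\square$

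**Proof of Lemma 9.** Write $m=m_{\alpha,r}$, $s=s_\alpha$ and $w=w_\alpha$.

*Part 1.* For $r=1$, $b$ is a product of nonnegative nonincreasing functions. For $r=0$, $-b$ is a product of nonnegative nondecreasing functions. Also $0\le m\le2$, $s(0)=0$ and $s(1)=1$. This gives the claims about $b$.

We have $|m'|\le1$, and on the support of $s'$ we have $m\le m(\alpha)+w\le2m(\alpha)$. Hence $|b'|\le1/\varepsilon+1\le2/\varepsilon$. So $u\mapsto u+\eta b(u)$ has slope in $[\frac12,1]$. It maps $[0,1]$ into itself because $b(0)\ge0\ge b(1)$. The claims about $\Phi$ follow.

*Part 2.* The function $m$ is affine and satisfies $m\le2|m'|$. Take $r=1$ and $u_1<u_2$. Then
$$b(u_1)-b(u_2)\ge(1-s(u_1))\big(m(u_1)-m(u_2)\big)\ge\tfrac12b(u_1)(u_2-u_1).$$
Since $b(u_1)=\max\{|b(u_1)|,|b(u_2)|\}$, the claim holds for either ordering of $u$ and $v$. The case $r=0$ is symmetric.

*Part 3.* Evaluate $b$ and $s$ at $u$, and put $g=(y-\alpha)(r-s)$.

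For cross entropy, direct calculation gives
$$y=1:\quad b-ug=r(1-s)(\alpha-u),\qquad\qquad y=0:\quad -b-(1-u)g=(1-r)\,s\,(u-\alpha).$$
The first expression is negative only if $\alpha<u<\alpha+w$, and then it is at least $-w\ge-\varepsilon u$. Likewise, the second is at least $-\varepsilon(1-u)$. So $\Phi$ multiplies the probability assigned to $y$ by at least $(1-\rho)(1+\eta(g-\varepsilon))$.

Now use $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, together with $-\log(1-\rho)\le2\rho$. The loss increases by at most $-\eta g+\rho+4\eta^2+2\rho=-\eta g+4\rho$.

For the Brier score,
$$(y-u)b-g=\begin{cases}(1-s)(\alpha-u)(1+y-u),&r=1,\\ s\,(u-\alpha)(1-y+u),&r=0.\end{cases}$$
The last factor lies in $[0,2]$ in both cases, so $(y-u)b\ge g-2\varepsilon$. Therefore
$$L(u+\eta b,y)\le L(u,y)-\eta g+2\rho+2\eta^2.$$
Here $2\eta^2=\rho/2$, and the shrinkage changes the loss by at most a further $\rho/2$. $\square$

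**Proof of Lemma 14.** Write $k=2q+1$, and let $f(u)=\operatorname{sign}(\sum_iu_i)$ be the majority function. By O'Donnell (2014, Theorem 5.19), its Fourier coefficient at a set $I$ of size $2i+1$ satisfies
$$|\hat f(I)|=\frac{\binom qi}{\binom{2q}{2i}}\cdot4^{-q}\binom{2q}q .$$
We have $\binom qi\ge2^{qH_2(i/q)}/(q+1)$, $\binom{2q}{2i}\le2^{2qH_2(i/q)}$ and $\binom{2q}q\ge4^q/k$. Hence $|\hat f(I)|\ge2^{-q}/k^2=1/K$.

Extend $\pi$ to an odd function on $\{\pm1\}^k$. With $\chi_I(\beta)=\prod_{j\in I}\beta_j$, put
$$g=\sum_{|I|\text{ odd}}\frac{\hat\pi(I)}{\hat f(I)}\,\chi_I .$$
For uniform $\beta$, we have $\mathbb E[\chi_I(\beta)\operatorname{sign}(\beta^\top u)]=\hat f(I)\chi_I(u)$. It follows that
$$\pi(u)=\mathbb E\big[g(\beta)\operatorname{sign}(\beta^\top u)\big],\qquad\mathbb E|g|\le(\mathbb E g^2)^{1/2}\le K.$$
The functions $u\mapsto\operatorname{sign}(\beta^\top u)$ are closed under negation, so $\pi/K$ lies in their convex hull.

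Draw $\beta_1,\dots,\beta_T$ independently from a distribution representing $\pi/K$. For each $u$, the terms $a\operatorname{sign}(\beta_i^\top u)$ lie in $[-a,a]$ and have mean $\pi(u)/(10T)$. By Hoeffding's maximal inequality, some partial sum deviates from its mean by more than $\frac1{40}$ with probability at most
$$2\exp\Big(-\frac{T}{32K^2}\Big)\le\frac1{2n_0}.$$
A union bound over $U$ completes the proof. $\square$
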